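# Counting Without Order: A Sharp Square-Root Limit on Tally-Based Memory Retirement

Claude

*Autonomous unpublished manuscript*

## Abstract

Many LLM agents decide when to discard a memory from its lifetime counts of successes and failures. Zhou et al. (2026) showed that two such rules can keep a stale memory forever. We determine the best that any rule of this kind can do. Suppose outcomes take finitely many values, all possible for a healthy memory, and are i.i.d. before and after one change. Among all randomized rules that see only the counts, the least worst-case detection delay at false-alarm horizon $A$ is $(2+o(1))\sqrt{A/\chi^2}$, where $\chi^2$ is the chi-square divergence of the stale law from the healthy one. Rules that see the order of outcomes need only about $\ln A/\mathrm{KL}$.

The square-root order persists for average delay, and on any outcome space with a bounded likelihood ratio. In a lifecycle with fixed certification time, it caps the Zipf coverage exponent $1-1/s$ at $2/3$. For binary outcomes, one-sided count thresholds have worst-case delay linear in $A$. One randomized count rule attains order $\sqrt A$ knowing only a level that separates the two failure rates. When both rates are known, one extra bit of state gives order $\ln A$.

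## 1 Introduction

**Agent memories are judged by tallies.** ACE records how often each memory was helpful or harmful (Zhang et al., 2026). ExpeL records the difference between up-votes and down-votes (Zhao et al., 2024). Both records are functions of a *tally*, which lists how often each outcome has occurred but not when. Tallies are convenient because they can be updated in any order and merged by addition.

**Two tally rules are known to fail.** Zhou et al. (2026) treat the retirement of a stale memory as change detection. For counters clipped at full confidence, they prove a phase diagram and show that likelihood-ratio weights give logarithmic delay. For the unclipped counters of ExpeL and ACE, idealized as one vote per verified use, they prove that the worst-case delay is infinite. A clipped counter, however, depends on the order of its votes. Their analysis therefore leaves open whether a system that stores only tallies could be repaired by reading them more cleverly.

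**Every tally rule pays a square root.** A tally rule may retire on any set of count vectors, however irregular, and it may randomize. On a finite alphabet with full healthy support, we show that a straight corridor around the healthy trend is asymptotically optimal in this class (Theorem 1). The delay grows as $\sqrt A$, and $\chi^2$ replaces the Kullback–Leibler divergence. At failure rates $0.05\to0.25$, even the mistuned clipped counter of Zhou et al., with delay $\asymp A^{0.373}$, eventually beats every tally rule (Table 1).

| Rule | Worst-case delay | At $A\approx1.6\times10^5$ |
|---|---|---|
| Any one-sided count threshold (Proposition 4) | $\ge A/21$ | over 7,600 |
| Best tally rule (Theorem 1) | $(2+o(1))\sqrt{A/\chi^2}$ | 872 (leading term) |
| Clipped counter, weights $+1/-1$ | $\asymp A^{0.373}$ | 232 |
| Clipped counter, weights $+7/-1$ | $\asymp\ln A$ | 41 |

*Table 1: Delays at failure rates $0.05\to0.25$, where $\chi^2=0.842$. The last two rows are from Zhou et al. (2026), the first of them at $A\approx1.5\times10^5$.*

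**Contributions.**

1. *A sharp limit.* We find the optimal worst-case delay of tally rules on finite alphabets, including its constant (Theorem 1). The proof uses a rearrangement inequality for traps that move and need not be periodic.
2. *Its reach.* The order $\sqrt A$ holds for average delay whenever the likelihood ratio is bounded (Theorem 2). In an idealized lifecycle, it changes the order of the coverage gap exactly when the Zipf exponent is at least 3 (Corollary 3).
3. *Design consequences.* For binary outcomes we give a linear lower bound for thresholds, a tally rule that needs neither failure rate, and a logarithmic rule with one extra bit (Propositions 4–6).

## 2 Retirement by tallies

**Outcomes.** A memory produces independent verified outcomes $Y_1,Y_2,\dots$. Their law is $P_0$ while the memory is healthy and $P_1\ne P_0$ once it is stale. Throughout, the likelihood ratio $L=dP_1/dP_0$ exists and is at most $\bar L<\infty$. Put
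$$\chi^2=\int(L-1)^2\,dP_0 .$$
For binary outcomes with failure rates $0<q_0<q_1$, this is $(q_1-q_0)^2/(q_0(1-q_0))$. In that case $F_n$ denotes the number of failures among the first $n$ outcomes.

Under $\mathbb P_n$, the first $n$ outcomes are healthy and the rest are stale. Under $\mathbb P_\infty$, all are healthy.

**Rules.** The tally $Z_n$ is the multiset $\{Y_1,\dots,Y_n\}$. On a finite alphabet it is a vector of counts. We write $|z|$ for the size of a tally $z$.

**Definition 1 (Tally rule).** A tally rule is a measurable map $\kappa$ from tallies to $[0,1]$ that vanishes on the empty tally. After outcome $n$, the rule retires the memory with probability $\kappa(Z_n)$, using a fresh coin. The map $\kappa$ may depend on a random seed drawn independently at the start. The retirement time is $\tau$.

A tally rule knows the memory's age, and it may be designed with full knowledge of $P_0$ and $P_1$. The class includes every rule that reads a deterministic state whose outcome updates commute.

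**Performance.** Let $\mathcal F_n$ contain the seed and all outcomes and coins up to time $n$. The false-alarm horizon and Lorden's (1971) worst-case delay are
$$A=\mathbb E_\infty\tau,\qquad D=\sup_{n\ge0}\ \operatorname{ess\,sup}\ \mathbb E_n[(\tau-n)^+\mid\mathcal F_n].$$
These are the criteria of Zhou et al. When $A<\infty$, we also use the average delay
$$D_{\rm av}=\frac1A\sum_{n\ge0}\mathbb E_n(\tau-n)^+ .$$
It weights each age by the probability that a healthy memory survives to it (see Pollak and Tartakovsky, 2009). Always $1\le D_{\rm av}\le D$.

## 3 The price of forgetting order: how fast can a tally detect?

**Theorem 1 (Sharp limit for tally rules).** *Let the outcome alphabet be finite, with $P_0(y)>0$ for every $y$.*

*(i) Lower bound. Every tally rule with worst-case delay at most $D$ has*
$$A\le\Bigl(\frac{\chi^2}{4}+o(1)\Bigr)D^2\qquad(D\to\infty),$$
*where the $o(1)$ term depends only on $D$, $P_0$ and $P_1$.*

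*(ii) A corridor attains it. Let $X_n=\sum_{k\le n}(L(Y_k)-1)$. For $A\ge1$, the tally rule that retires when $|X_n|\ge\chi\sqrt A$ has horizon at least $A$ and worst-case delay at most $2\sqrt{A/\chi^2}+\bar L/\chi^2$.*

*Hence the least worst-case delay at horizon at least $A$ is $(2+o(1))\sqrt{A/\chi^2}$.*

*When it applies:* outcomes are i.i.d. before and after one change, and the two laws stay fixed as $A\to\infty$. This covers pass/fail verdicts and finitely valued paired utilities. The proof is in Appendix A.

In particular, every such rule with $A=\infty$ has $D=\infty$. The infinite delay that Zhou et al. found for two rules is thus shared by all tally rules with infinite horizon.

**Why $\chi^2$.** While the memory is healthy, $X_n$ is a martingale with variance $\chi^2$ per step. It leaves a corridor of half-width $a$ after about $a^2/\chi^2$ steps. After a change it has drift $\chi^2$, so it crosses the corridor in about $2a/\chi^2$ steps. For binary outcomes, the rule retires when $|F_n-q_0n|\ge\sqrt{q_0(1-q_0)A}$.

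**Why the lower bound is geometric.** A few stale outcomes barely change the law of an old tally. This does not settle the question, because retirement is a first-passage event and depends on the whole path. Informally, a thin retirement set of length $\ell$ along the healthy direction has width $\sqrt\ell$ for healthy paths and width $\ell$ for stale paths. Such sets do react to recent outcomes, so the proof must handle every arrangement of them.

The proof has two steps. A delay bound forces every segment in the stale direction that is slightly longer than $D$ to lose healthy paths quickly (Lemma 9). A rearrangement inequality then shows that moving, splitting or recreating the traps does not improve on a fixed corridor to first order (Lemma 8 and Appendix A.4).

**Theorem 2 (Typical histories and rich outcomes).** *On any outcome space there is $c=c(P_0,P_1)>0$ such that every tally rule with $A<\infty$ has*
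$$D_{\rm av}\ge c\sqrt A .$$
*The corridor rule attains this order.*

*When it applies:* the setting of Section 2, including the bounded likelihood ratio.

**Reading the bound.** The square root is not caused by rare worst-case histories. Nor can it be removed by storing more about each outcome. An outcome may include the query, the answer and a judge's score, and the rule may keep the entire unordered log.

## 4 From one memory to a library

Zhou et al. show that, under Zipf demand with exponent $s$, certification leaves a share of order $\Theta^{1-1/s}$ of queries uncovered. Here $\Theta$ is their certification load. They list as open a limit that also accounts for stale answers. Theorem 2 gives the order of such a limit in a simplified lifecycle.

**Model.** Template $i$ has demand $\pi_i$, audit probability $p$ and unannounced changes at rate $\nu$. Time is counted in its audits. Each cycle has three stages.

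1. Certification takes a fixed number $n^\star\ge1$ of audits and delivers a healthy memory.
2. The memory is served. Before each audited use, a healthy memory turns stale with probability $x_i=\nu/(\nu+p\pi_i)$. Its outcome law then stays $P_1$.
3. The template's retirement rule, started afresh in stage 2, ends the cycle.

The gap $u_i$ is the long-run share of the template's audits that are not served by a healthy memory. Put $M=\sum_i\pi_iu_i$ and $\Theta=n^\star\nu/p$.

**Corollary 3 (Scaling law for tally-based libraries).** *Fix $P_0$, $P_1$ and $n^\star$. The least gap of template $i$ over tally rules is $\asymp x_i^{2/3}$. If $\pi_i=i^{-s}/\zeta(s)$ with fixed $s>1$, then as $\Theta\to0$ the least $M$ over tally rules satisfies*
$$M\asymp\begin{cases}\Theta^{1-1/s},&1<s<3,\\ \Theta^{2/3}\ln(1/\Theta),&s=3,\\ \Theta^{2/3},&s>3.\end{cases}$$
*Over all retirement rules, the least $M$ is $\asymp\Theta^{1-1/s}$ for every $s>1$.*

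**Reading the law.** With heavy-tailed demand, rare templates determine the order of the gap, and well-designed tallies lose only a constant factor. With concentrated demand, slow detection on popular templates dominates. The proof is in Appendix B.

## 5 The recipe: thresholds, spokes and one bit

This section concerns binary outcomes. The proofs are in Appendix C.

**One-sided thresholds behave like a time-to-live.** The corridor also retires memories that perform much better than expected. The idealized ExpeL and ACE rules never do so: they retire only when $F_n$ is large. No choice of boundary rescues that design.

**Proposition 4 (Thresholds have linear delay).** *For any deterministic sequence $(b_n)$, the rule that retires at the first $n\ge1$ with $F_n\ge b_n$ has worst-case delay $D\ge q_0A/(1+q_0)$.*

**One tally rule can serve all memories.** The corridor must be aligned with $q_0$, which varies between memories. A fan of lines through the origin, which we call spokes, supplies a corridor for every rate at once.

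Fix a level $\bar q\in(0,1)$ and an integer $w\ge1$, and draw a seed $\vartheta$ uniformly from $[0,1)$. The *spoke rule* does nothing before time $w$. At a time $n\in[2^kw,2^{k+1}w)$, with $k\ge0$, it retires if
$$F_n>\bar qn+w\qquad\text{or}\qquad|F_n-\gamma n|\le1\ \text{ for some }\gamma\in\vartheta+2^{-k}\mathbb Z .$$

**Proposition 5 (A universal tally rule).** *There is an absolute constant $c>0$ such that, simultaneously for all $q_0\le\bar q<q_1$, the spoke rule has $A\ge cw^2$ and $D\le11w/(q_1-\bar q)$.*

The horizon is averaged over the seed, while the delay bound holds for every seed.

**One bit of order removes the square root.** The lower bounds concern lost order. They do not concern storage size.

**Proposition 6 (Tally plus one bit).** *For known $q_0<q_1$ and every $A\ge1$, there is a deterministic rule whose state is the tally and one further bit, with horizon at least $A$ and*
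$$D\le3\bigl\lceil72\ln(2A)/(q_1-q_0)^2\bigr\rceil .$$

## 6 Related work and what is new

*Detection.* Page's (1954) CUSUM is optimal among all stopping rules (Lorden, 1971; Moustakides, 1986). Recent lower bounds for composite problems also range over all stopping rules and are logarithmic (Ram and Ramdas, 2026; Saha and Ramdas, 2026).

Partial sums that cross a prescribed boundary are tally rules, and they are standard in econometric monitoring (Chu et al., 1996). Aue and Horváth (2004) and Fremdt (2014) derive their delay distributions, and Fremdt quantifies the advantage of Page's rule for late changes. Those papers and Zhou et al. (2026) are the closest to ours, and they analyze particular rules. We know of no earlier lower bound of order $\sqrt A$ for the whole class of tally rules.

*Traps.* The statement that a trap is best avoided by staying still is called the Pascal principle (Moreau et al., 2003; Peres and Sousi, 2012; Drewitz et al., 2014). Sousi and Winkler (2014, Theorem 1.3) prove it for a lazy walk on a discrete torus. In one dimension this corresponds to periodic traps on the line. Our traps need not be periodic, and they are constrained only through their effect on a second walk.

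*Techniques.* Bounding sums over all sets of a given size is the concentration comparison of symmetrization theory (Baernstein, 2019). Passing to a union and an intersection is an evolving-set step (Morris and Peres, 2005). What we add is the restriction to sets inside a sliding window, and its combination with a killing estimate. Lemma 7 is the standard capacity argument, related to discrete Beurling estimates (Kesten, 1987).

## 7 Conclusion

For a fixed change with bounded likelihood ratio, the best possible reading of lifetime counts detects staleness in order $\sqrt A$ uses. On finite alphabets, the worst-case constant is $2/\chi$. The repair proposed by Zhou et al. combines likelihood-ratio weights with a clip that depends on order. Some dependence on order is therefore necessary, and for binary outcomes one bit of it is enough for logarithmic delay.

## Limitations

**Scope.** The results are theoretical and assume i.i.d. outcomes on each side of one change. The sharp constant is proved only for worst-case delay on finite alphabets, with no convergence rate. Corollary 3 fixes the certification time and ignores changes and errors during certification. Timestamps, decay and resets all retain order, so the lower bounds do not cover systems that use them.

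**Future work.** We have not determined the sharp constant for average delay, for unknown $q_0$, or for rules with one extra bit.

## A Proofs for Section 3

**Conventions.** The constants $c,C>0$ depend only on $P_0$ and $P_1$, and may change from line to line.

Realize the coins as independent uniform variables $U_0,U_1,\dots$ on $[0,1)$. Call a tally $z$ *marked* if $U_{|z|}<\kappa(z)$. Then $\tau$ is the first $n$ at which $Z_n$ is marked.

A *healthy stream from $z$* is the sequence of tallies obtained by adding i.i.d. $P_0$ outcomes to $z$, independently of the coins. The tally $z$ itself is step 0. A *stale stream* is defined in the same way with $P_1$.

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, §22). Let $S_n$ be a sum of $n$ i.i.d. vectors in $\mathbb Z^d$ with mean $\mu$ and finite nonsingular covariance $\Sigma$. Suppose the differences of their support points generate $\mathbb Z^d$. If $\varphi_n$ is the $N(n\mu,n\Sigma)$ density, then
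$$\sup_z n^{d/2}\,|\mathbb P(S_n=z)-\varphi_n(z)|\to0 .$$

### A.1 A planar picture of healthy and stale streams

Put $\alpha=1/\bar L\in(0,1)$. Then $P_0=\alpha P_1+(1-\alpha)Q$ for a probability law $Q$. Take independent i.i.d. sequences $(Y_i^{\to})$ with law $Q$ and $(Y_j^{\uparrow})$ with law $P_1$. The *grid over $z$* consists of the tallies
$$z(i,j)=z+\{Y_1^\to,\dots,Y_i^\to\}+\{Y_1^\uparrow,\dots,Y_j^\uparrow\},\qquad i,j\ge0 .$$
Whether a grid point is marked does not depend on the path that reaches it. This is the property of tally rules that the proofs exploit.

The *planar walk* steps up with probability $\alpha$ and right otherwise, independently of everything else. The tallies along it form a healthy stream. If it is stopped after a fixed number of steps, the tallies straight above its position form a fresh stale stream.

Let $H_i$ be the number of up-steps before the $i$th right-step. A walk started at $(0,u)$ enters column $i$ at height $u+H_i$, after $i+H_i$ steps. The variable $H_i$ is a sum of $i$ independent geometric variables with mean $g=\alpha/(1-\alpha)$ and variance $\sigma^2=\alpha/(1-\alpha)^2$. The local limit theorem gives $\sup_j\mathbb P(H_i=j)\le C/\sqrt{i+1}$.

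**Lemma 7 (One target per column).** *For every $J\subseteq\{1,\dots,N\}$ and all integers $u$ and $(j_i)_{i\in J}$,*
$$\mathbb P(u+H_i=j_i\text{ for some }i\in J)\ge\frac c{\sqrt N}\sum_{i\in J}\mathbb P(u+H_i=j_i).$$

*Proof.* The sum is the expected number of $i\in J$ with $u+H_i=j_i$. Condition on the first such $i$. By independence of increments, the conditional expected number is at most $\sum_{k=0}^{N}C/\sqrt{k+1}\le C\sqrt N$. ∎

### A.2 Proof of Theorem 2

Let $N$ be large, and put $b=2\sigma\sqrt{2N}$ and $m=\lceil3(1+g)\rceil N$. Condition on $\mathcal F_n$ with $\tau>n$, and use the grid over $Z_n$ with the walk started at $(0,0)$. Define
$$\psi_n=\mathbb P_\infty(\tau\le n+m\mid\mathcal F_n),\qquad R_n=\sum_{k=1}^m\mathbb E_{n+k}[(\tau-n-k)^+\mid\mathcal F_n].$$

*Few columns are blocked.* Call a column $i\in(N,2N]$ *blocked* if it has a marked point at some height $j_i$ with $|j_i-gi|\le2b$. Let $J$ be the set of blocked columns. The set $J$ and the heights $j_i$ are determined by the grid and the coins, so they are independent of the walk.

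For large $N$, the local limit theorem gives $\mathbb P(H_i=j)\ge c/\sqrt N$ at all these heights, and also $i+j_i\le m$. Apply Lemma 7 conditionally on the grid and the coins. This yields
$$\psi_n\ge c\,\mathbb E|J|/N .$$

*Unblocked columns give long delays.* For $i\in(N,2N]$, consider the event that the memory survives $m$ further healthy steps, that $|H_i-gi|\le b$, and that $i\notin J$. By Chebyshev's inequality, this event has probability at least $3/4-\psi_n-\mathbb P(i\in J)$.

On this event, the memory is in service at step $k=i+H_i\le m$, and the next $\lfloor b\rfloor$ points above the walk are unmarked. A change at that step therefore has delay at least $b$. Different columns give different steps $k$. Summing over columns, we find a constant $C_1$ with
$$R_n\ge bN\,(3/4-C_1\psi_n).$$

*Averaging over ages.* Multiply by $\mathbf 1\{\tau>n\}$, take expectations and sum over $n\ge0$. The left side is at most $mAD_{\rm av}$. On the right, use $\sum_n\mathbb P_\infty(\tau>n)=A$ and $\sum_n\mathbb P_\infty(n<\tau\le n+m)\le m$. Thus
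$$mAD_{\rm av}\ge bN\,(3A/4-C_1m).$$

For large $A$, take the largest $N$ with $C_1m\le A/4$. Then $D_{\rm av}\ge bN/(2m)\ge c\sqrt A$. For bounded $A$, use $D_{\rm av}\ge1$. The matching upper bound follows from the proof of Theorem 1(ii) below, which works on any outcome space. ∎

### A.3 Two lemmas for the sharp constant

Fix an integer $W\ge2$. Call a set $E\subset\mathbb Z$ *narrow* if it lies within $W$ consecutive integers.

**Lemma 8 (Rearrangement in a sliding window).** *Let $\phi:\{0,\dots,W\}\to\mathbb R$ be concave. Suppose $f:\mathbb Z\to\mathbb R$ satisfies $\sum_{j\in E}f(j)\le\phi(|E|)$ for all narrow $E$. Let $B_r\sim\mathrm{Bin}(r,\frac12)$. Then every narrow $E$ satisfies*
$$\sum_{j\in E}\mathbb Ef(j+B_r)\le\mathbb E\phi(K_r),$$
*where $K$ is simple random walk started at $|E|$ and absorbed at $0$ and $W$.*

*Proof.* First take $r=1$, and let $k=|E|$. If $k\in\{0,W\}$, apply the hypothesis to $E$ and to $E+1$.

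Now let $0<k<W$, and suppose $E$ has $\rho\ge1$ maximal runs of consecutive integers. The sets $E^+=E\cup(E+1)$ and $E^-=E\cap(E+1)$ have sizes $k+\rho$ and $k-\rho$, and
$$\mathbf 1_E+\mathbf 1_{E+1}=\mathbf 1_{E^+}+\mathbf 1_{E^-}.$$
The set $E^-$ is narrow.

If $E^+$ is not narrow, then $E\subseteq[a,a+W-1]$ for some $a$, and $E$ contains both endpoints. Since $k<W$, this forces $\rho\ge2$. Move the point $a+W$ from $E^+$ to $E^-$. The displayed identity still holds. The two sets now lie in $[a,a+W-1]$ and $[a+1,a+W]$, and their sizes are $k\pm(\rho-1)$.

In both cases we have two narrow sets of sizes $k\pm\rho'$ with $\rho'\ge1$. By concavity,
$$\sum_{j\in E}\frac{f(j)+f(j+1)}2\le\frac{\phi(k+\rho')+\phi(k-\rho')}2\le\frac{\phi(k+1)+\phi(k-1)}2 .$$

To iterate, we check that the new bound is concave. Let $\Delta(k)\le0$ be the second difference of $\phi$ at an interior point $k$, and set $\Delta(0)=\Delta(W)=0$. The new bound is $\phi+\Delta/2$. Its second difference at $k$ is $(\Delta(k-1)+\Delta(k+1))/2\le0$. Induction on $r$ completes the proof. ∎

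**Normalizing the rule.** From now on the alphabet is $\{0,\dots,d\}$, and the rule has worst-case delay at most $D$. This bound holds for almost every value of the seed, so we condition on the seed.

Call a vector $z\in\mathbb Z^{d+1}$ with coordinate sum $|z|\ge0$ *live* if $\mathbb P_\infty(Z_{|z|}=z,\ \tau>|z|)>0$. Set $\kappa=1$ at all other vectors, including those with a negative coordinate. This does not change $\tau$ under any $\mathbb P_n$, because every finite outcome sequence has positive probability under $P_0$. The delay bound applies at live vectors, and all other vectors are marked. Hence, for every $z$,
$$\text{a stale stream from $z$ first meets a mark at a step of mean at most $D$.}\tag{1}$$
Also set $\kappa(z)=1$ whenever $|z|\ge n_{\max}$, for an arbitrary $n_{\max}\ge1$. This preserves (1).

**Coordinates.** Write a tally as $(t,y)$, where $t$ is its size and $y\in\mathbb Z^d$ counts the symbols $1,\dots,d$. Let $S_n\in\mathbb Z^d$ be the count vector of $n$ healthy outcomes. One outcome has mean $\mu=(P_0(a))_{a\ge1}$ and covariance $\Sigma=\operatorname{diag}(\mu)-\mu\mu^\top$.

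The *stale direction* is $v=(P_1(a)-P_0(a))_{a\ge1}$. Since $\Sigma^{-1}=\operatorname{diag}(\mu)^{-1}+\mathbf 1\mathbf 1^\top/P_0(0)$, we have
$$v^\top\Sigma^{-1}v=\chi^2.\tag{2}$$

For $x\in\mathbb R^d$, put $[x]=\lfloor x+\frac12\rfloor$ coordinatewise. Let $G_n\sim N(n\mu,n\Sigma)$. Sum the local limit theorem over a ball of radius $R\sqrt n$ about $n\mu$, and then let $R\to\infty$. This shows that the total variation distance $\mathrm{TV}(S_n,[G_n])$ tends to 0.

Shifting $G_n$ by a vector $a$ changes its law by at most $C|a|/\sqrt n$ in total variation. So there are numbers $e_n\to0$ such that, for all $x\in\mathbb R^d$ and $a\in\mathbb Z^d$,
$$\mathrm{TV}([x]+S_n,[x+G_n])\le e_n,\qquad\mathrm{TV}(S_n+a,S_n)\le2e_n+\frac{C|a|}{\sqrt n}.\tag{3}$$

**Lemma 9 (Every long window loses healthy paths).** *Fix $\varepsilon\in(0,\frac14)$. There is $c_\varepsilon>0$ with the following property. Fix $0<\eta\le\varepsilon^2/(2\sigma^2)$, and put $w=\lceil(1+4\varepsilon)D\rceil$ and $T=\lceil\eta D^2\rceil$. For $t\ge0$ and $x\in\mathbb R^d$, let $\psi_u$ be the probability that a healthy stream from $(t,[x+uv])$ meets a mark before step $T$. If (1) holds and $D\ge D_0(\varepsilon,\eta,P_0,P_1)$, then*
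$$\sum_{u=0}^{w-1}\psi_u\ge c_\varepsilon\sqrt T .$$

*Proof.* Put $N=\lfloor T/(3+g)\rfloor$. Let $z$ be $(t,[x])$ plus $N$ healthy outcomes, and use the grid over $z$.

*Many columns contain a target.* For $1\le i\le N$, let $a_i=\lceil gi+\varepsilon D\rceil$. Call column $i$ *good* if it has a mark at a height in $[a_i,a_i+(1+\varepsilon)D]$, and let $j_i$ be the lowest such height. The part of the column from $z(i,a_i)$ upward is a stale stream. By (1) and Markov's inequality, the column is good with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$.

*The targets are hit.* Suppose column $i$ is good and $|H_i-gi|\le\varepsilon D$. For large $D$, we then have $0\le j_i-H_i\le w-1$. Conditionally on the grid and the coins, Chebyshev's inequality gives
$$\sum_{u=0}^{w-1}\mathbb P(u+H_i=j_i)\ge1-\frac{N\sigma^2}{\varepsilon^2D^2}\ge\frac12 .$$

A walk from $(0,u)$ that reaches $(i,j_i)$ does so within $m=N+\lceil gN\rceil+w$ steps. Let $f(z')$ be the probability that a healthy stream from $z'$ meets a mark by step $m$. Apply Lemma 7 for each $u$, sum over $u$, and average over the grid and the coins:
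$$\sum_{u=0}^{w-1}\mathbb Ef(z(0,u))\ge\frac c{\sqrt N}\cdot\frac{\varepsilon N}2\cdot\frac12=\frac{c\varepsilon\sqrt N}4.\tag{4}$$

*Changing the starting points.* Let $z_u$ be $(t,[x+uv])$ plus $N+u$ healthy outcomes. For large $D$ we have $N+u+m<T$, so $\psi_u\ge\mathbb Ef(z_u)$.

Both $z(0,u)$ and $z_u$ have size $t+N+u$. Their count vectors can be written as $S_N+a$ and $S_N+a'$, with $(a,a')$ independent of $S_N$. Here $a$ is $[x]$ plus $u$ stale outcomes, and $a'$ is $[x+uv]$ plus $u$ healthy outcomes. Their means differ by $O(1)$, so $\mathbb E|a-a'|\le C\sqrt w$. By (3),
$$|\mathbb Ef(z_u)-\mathbb Ef(z(0,u))|\le2e_N+C\sqrt{w/N}=o(1),$$
uniformly in $u$, $t$, $x$ and the rule.

The total error over the $w$ values of $u$ is $o(D)$. For fixed $\eta$, the right side of (4) has order $D$. So at least half of it remains for large $D$, which proves the lemma with $c_\varepsilon$ independent of $\eta$. ∎

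### A.4 Proof of Theorem 1

**Converse.** Let $V_t(x)$ be the mean step at which a healthy stream from $(t,[x])$ first meets a mark. Then $V_t=0$ for $t\ge n_{\max}$, and $V_0(0)=\mathbb E_\infty\min(\tau,n_{\max})$. We will bound sums of $V_t$ along windows in the stale direction.

*The comparison function.* Fix $\varepsilon\in(0,\frac14)$, and take $w$ and $T$ from Lemma 9. Put
$$\beta=\varepsilon D^2,\qquad\lambda=\chi^2\,\frac{1+\varepsilon}{1-\varepsilon},\qquad\Phi(k)=\beta k+\lambda\Bigl(\frac{w^2k}4-\frac{k^3}{12}\Bigr).$$
On $[0,w]$, the function $\Phi$ is concave, with $\Phi(0)=0$ and $\Phi'\ge\beta$. Write $\bar V=\Phi'(0)=\beta+\lambda w^2/4$.

*The scales.* Put $b=\lfloor c_\varepsilon\sqrt T/2\rfloor$. Lemma 9 implies $2b\le w$. We have $\limsup_{D\to\infty}Tw/(\beta b)\le6\sqrt\eta/(\varepsilon c_\varepsilon)$. Fix an admissible $\eta$ so small that, for large $D$,
$$Tw\le\beta b.\tag{5}$$

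Put $n=\lfloor\varepsilon\chi^2b^2/16\rfloor$. Both $n$ and $\bar V$ have order $D^2$. Hence $e_n\le\varepsilon n/(2\bar V)$ for large $D$. All these thresholds on $D$ depend only on $\varepsilon$, $P_0$ and $P_1$.

*The mesh.* By (2) and the Cauchy–Schwarz inequality, $\Sigma-vv^\top/\chi^2$ is positive semidefinite. So $G_n$ has the law of $\Gamma+\xi v$, where $\Gamma$ is Gaussian and $\xi\sim N(0,n/\chi^2)$ is independent of $\Gamma$.

For an integer $\ell\ge1$, set
$$h=1/\ell,\qquad r=\lceil4n\ell^2/\chi^2\rceil,\qquad G'=\Gamma+h(B_r-r/2)\,v,$$
with $B_r$ independent of $\Gamma$. For large $D$,
$$4n/\chi^2\le rh^2\le\varepsilon b^2/2.\tag{6}$$

As $\ell\to\infty$, the law of $h(B_r-r/2)$ converges to that of $\xi$, uniformly over intervals. For $|u|\le R$, any line $u\mapsto x'+uv$ meets at most $C(R+1)$ rounding cubes, each in an interval. Condition on $\Gamma$, let $\ell\to\infty$, and then let $R\to\infty$. This gives $\sup_x\mathrm{TV}([x+G_n],[x+G'])\to0$. By (3), we can therefore fix $\ell$ such that
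$$\mathrm{TV}([x]+S_n,[x+G'])\le\varepsilon n/\bar V\qquad\text{for all }x.\tag{7}$$
From now on, narrow sets are defined with $W=\ell w$.

*The induction.* We prove by downward induction on $t\ge0$ that
$$h\sum_{j\in E}V_t(x+jhv)\le\Phi(h|E|)\qquad\text{for all }x\in\mathbb R^d\text{ and all narrow }E.\tag{8}$$
This holds for $t\ge n_{\max}$. Assume it holds at all times after $t$. Taking $E$ to be a singleton shows that $V_{t'}\le\Phi(h)/h\le\bar V$ for $t'>t$. Fix $x$ and $E$, and put $k=h|E|$.

*Case 1: $k\le w-b$.* Ignore the marks before step $n$ and apply (7). For every $x'$, this gives
$$V_t(x')\le n+\mathbb EV_{t+n}([x']+S_n)\le(1+\varepsilon)n+\mathbb EV_{t+n}(x'+G').$$

Condition on $\Gamma$, and apply Lemma 8 with $\phi(i)=\Phi(hi)$ and
$$f(j)=hV_{t+n}\bigl(x+\Gamma+(j-r/2)hv\bigr).$$
The lemma's hypothesis is (8) at time $t+n$. Hence the left side of (8) is at most
$$(1+\varepsilon)nk+\mathbb E\Phi(k_r),$$
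where $(k_i)$ is the symmetric walk with steps $\pm h$, started at $k$ and absorbed at $0$ and $w$.

This walk is a martingale, and $\mathbb E[k_{i+1}^3-k_i^3\mid k_i]=3h^2k_i\mathbf 1\{k_i<w\}$. Therefore
$$\mathbb E\Phi(k_r)=\Phi(k)-\frac{\lambda h^2}4\sum_{i<r}\bigl(k-w\,\mathbb P(k_i=w)\bigr).$$

To reach $w$, the walk must first reach $w-b$, which has probability at most $k/(w-b)\le2k/w$. It must then move a further distance $b$ within $r$ steps. By Kolmogorov's inequality and (6), this has conditional probability at most $rh^2/b^2\le\varepsilon/2$. Thus $w\,\mathbb P(k_i=w)\le\varepsilon k$. Using (6) again,
$$\mathbb E\Phi(k_r)\le\Phi(k)-\frac{\lambda n}{\chi^2}(1-\varepsilon)k=\Phi(k)-(1+\varepsilon)nk .$$
This proves (8) in Case 1.

*Case 2: $k>w-b$.* After shifting $x$, we may assume $E\subseteq I=\{0,\dots,W-1\}$. Start a healthy stream from $(t,[x+jhv])$ for each $j\in I$. Use the same outcomes and the same coins for all of them. Let $E'\subseteq I$ be the set of streams that meet no mark before step $T$.

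The window consists of $\ell$ interleaved windows of the form in Lemma 9. Hence $\mathbb E[h|E'|]\le w-2b$.

The set $E'$ is narrow, and rounding commutes with adding $S_T$. Use $V_t\ge0$ and the Markov property, then (8) at time $t+T$, and then Jensen's inequality:
$$\begin{aligned}
h\sum_{j\in E}V_t(x+jhv)&\le Tw+\mathbb E\Bigl[h\sum_{j\in E'}V_{t+T}(x+S_T+jhv)\Bigr]\\
&\le Tw+\mathbb E\Phi(h|E'|)\\
&\le Tw+\Phi(w-2b).
\end{aligned}$$
By (5) and $\Phi'\ge\beta$, the last expression is at most $\Phi(w-b)\le\Phi(k)$. This completes the induction.

*Conclusion.* Apply (8) at $t=0$ to a singleton, and let $n_{\max}\to\infty$. For every $\varepsilon\in(0,\frac14)$ and all large $D$,
$$A\le\bar V=\varepsilon D^2+\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\chi^2}4\,\lceil(1+4\varepsilon)D\rceil^2 .$$
The bound does not depend on the seed, so it also holds after averaging over the seed. Since $\varepsilon$ is arbitrary, (i) follows.

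**Achievability.** The increments $L(Y)-1$ are bounded by $\bar L$ in absolute value. They have mean 0 and variance $\chi^2$ under $P_0$, and mean $\chi^2$ under $P_1$. Let $a=\chi\sqrt A$. Wald's second identity gives
$$a^2\le\chi^2\,\mathbb E_\infty\tau\le(a+\bar L)^2.\tag{9}$$
In particular, the horizon is at least $A$.

A memory in service has $X_n>-a$, so it is retired no later than the time at which $X$ has risen by $2a$. By Wald's first identity, the mean delay is at most $(2a+\bar L)/\chi^2$. This proves (ii). ∎

## B Proof for Section 4

Constants in this section may also depend on $n^\star$ and $s$. Fix a template with change probability $x$. Let $N_c$ be the number of healthy uses before the change, so that $\mathbb P(N_c=n)=x(1-x)^n$. The mean numbers of healthy and stale uses in a cycle are
$$\mathsf H=\mathbb E\min(\tau,N_c),\qquad\mathsf S=\mathbb E(\tau-N_c)^+ .$$
By the renewal–reward theorem, the gap is
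$$u=\frac{n^\star+\mathsf S}{n^\star+\mathsf S+\mathsf H},$$
with $u=1$ if $\mathsf S=\infty$.

**Lower bound for tallies.** Let $\tau'$ be the rule that follows $\tau$ but also retires with probability $x$ after each outcome. It is a tally rule, and its horizon is
$$A'=\sum_{n\ge0}(1-x)^n\,\mathbb P_\infty(\tau>n)\in[\mathsf H,\,1/x].$$
Moreover, $\mathbb E_n(\tau'-n)^+\le(1-x)^n\,\mathbb E_n(\tau-n)^+$. Theorem 2, applied to $\tau'$, gives $\mathsf S\ge cx(A')^{3/2}$. Hence
$$u\ge c\min\{1,\ 1/A'+x\sqrt{A'}\}\ge c\,x^{2/3}.$$
The last step follows by comparing $A'$ with $x^{-2/3}$.

**Upper bound for tallies.** Since $u\le1$, it suffices to treat small $x$. For any rule and any integer $n$,
$$\mathbb P_\infty(\tau>n)\ge\tfrac12\ \text{ and }\ n\le\tfrac1{2x}\quad\Longrightarrow\quad\mathsf H\ge n/4.\tag{10}$$

Use the corridor with $A=x^{-2/3}$. By (9) and its delay bound, $\mathsf S\le D\,x\,\mathbb E_\infty\tau\le C$. Kolmogorov's inequality shows that (10) applies with $n=\lfloor A/2\rfloor$. Hence $u\le Cx^{2/3}$.

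**Unrestricted rules.** Every rule has $\mathsf H\le(1-x)/x$, and so $u\ge x$.

For an upper bound, take the likelihood-ratio CUSUM with threshold $\ln(1/x)$. Ville's inequality and a union bound over starting times give $\mathbb P_\infty(\tau\le n)\le nx$. So (10) applies with $n=\lfloor1/(2x)\rfloor$. Wald's identity gives $\mathsf S\le D\le C\ln(e/x)$. Hence $u\le Cx\ln(e/x)$.

**Summing over templates.** We have $x_i\asymp\min\{1,\Theta i^s\}$. Let $i_*=\Theta^{-1/s}$. Under any rule, the templates with $i>i_*$ contribute $\asymp\Theta^{1-1/s}$.

With the best tally rules, the remaining templates contribute $\asymp\Theta^{2/3}\sum_{i\le i_*}i^{-s/3}$. This gives the three regimes of the corollary. With the CUSUM, they contribute at most
$$C\Theta\sum_{i\le i_*}\bigl(1+\ln(i_*/i)\bigr)\le C\Theta^{1-1/s}.\qquad∎$$

## C Proofs for Section 5

**Proof of Proposition 4.** Assume $D<\infty$, and put $m=\lfloor D\rfloor$. Suppose $\mathbb P_\infty(\tau>n)>0$. Then the history of $n$ successes also survives, and it has positive probability.

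After this history, the delay is at most $m$ with positive probability. So some $n'\in(n,n+m]$ has $b_{n'}\le m$. Every history with $F_n\ge m$ is therefore retired by time $n+m$. For all $n\ge0$, it follows that
$$\mathbb P_\infty(\tau>n+m)\le\mathbb P_\infty(F_n<m).$$
The right side sums over $n$ to $m/q_0$, the mean time of the $m$th failure. Hence $A\le m+m/q_0$. ∎

**Proof of Proposition 5.** *Delay.* Put $\Delta=q_1-\bar q$. Suppose the change occurs after $n$ outcomes, and let $n_1=\max\{n,\lceil6w/\Delta\rceil\}$. If the memory is still in service at time $n_1$, then $F_{n_1}\le\bar qn_1+w$.

Let $\gamma$ be the least slope in use at time $n_1$ with $\gamma n_1\ge F_{n_1}$. Adjacent spokes are less than $2w$ apart. So $\gamma n_1-F_{n_1}<2w$, and
$$0\le\gamma\le\bar q+3w/n_1\le\bar q+\Delta/2 .$$
This slope stays in use at all later times.

The process $F_t-\gamma t$, for $t\ge n_1$, starts in $(-2w,-1)$. Its steps have size at most 1, and its drift is at least $\Delta/2$. By Wald's identity, it enters $[-1,0]$ after at most $4w/\Delta$ steps on average. Hence $D\le\lceil6w/\Delta\rceil+4w/\Delta\le11w/\Delta$.

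*Horizon.* Call $[2^kw,2^{k+1}w)$ phase $k$, and let $M_k=\max_{n<2^{k+1}w}|F_n-q_0n|$. Doob's inequality gives $\mathbb E_\infty M_k\le\sqrt{2^{k+1}w}$.

The first retirement condition can hold in phase $k$ only if $M_k>w$. The second can hold only if
$$\operatorname{dist}(q_0,\ \vartheta+2^{-k}\mathbb Z)\le\frac{M_k+1}{2^kw}.$$
Given the outcomes, this has probability at most $2(M_k+1)/w$ over the seed. So phase $k$ retires the memory with probability at most
$$(3\,\mathbb E_\infty M_k+2)/w\le5\sqrt{2^{k+1}/w}.$$

Summing over $k<K$ gives $\mathbb P_\infty(\tau<2^Kw)\le18\sqrt{2^K/w}$. If $w\ge1296$, take the largest $K$ with $2^K\le w/1296$. Then $A\ge2^Kw/2\ge w^2/5184$. For smaller $w$, use $A\ge w$. ∎

**Proof of Proposition 6.** Put
$$\Delta=q_1-q_0,\qquad B=\lceil72\ln(2A)/\Delta^2\rceil,\qquad a=\Delta B/3\ge2 .$$
Let $y_n=F_n-q_0n$, and divide the real line into cells $[ja,(j+1)a)$. At each time divisible by $B$, after checking for retirement, store the parity of the cell that contains $y_n$. Retire whenever $y_n$ is within $\frac12$ of the midpoint of a cell of the other parity.

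*Horizon.* To retire during a block of $B$ steps, $y$ must move at least $(a-1)/2\ge a/4$ from its value at the start of the block. By Hoeffding's maximal inequality, a healthy block does so with conditional probability at most
$$2e^{-a^2/(8B)}=2e^{-\Delta^2B/72}\le1/A .$$
The mean number of blocks started is therefore at least $A$, and so is the horizon.

*Delay.* In a fully stale block, $y$ rises by at least $\Delta B/2=3a/2$ with conditional probability at least $1-e^{-\Delta^2B/2}\ge\frac12$. It then reaches or passes the midpoint of the next cell. Its steps have size less than 1, so it comes within $\frac12$ of that midpoint, and the rule retires.

At most $B$ steps precede the first fully stale block, and on average at most two such blocks are needed. Hence $D\le3B$. ∎
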